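# The Exact Dimension Independent Rate of Two-Layer Neural Networks for Orthogonally Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functions of $k$ vectors in $\mathbb R^d$ that depend only on their Gram matrix, which ranges over a convex body of positive definite matrices. The case $k=1$ is that of radial functions. For every such function we determine the best exponent $\alpha$ for which two-layer networks with $n$ neurons achieve the uniform error $e^{o(d)}n^{-\alpha}$. It is infinite for entire profiles. Otherwise it is half the level to which the profile extends holomorphically, measured by the relative extremal function of an explicit bounded convex domain. The lower bound allows arbitrary activations and weights, and every smooth non-polynomial activation attains it. We also prove that the Barron spectrum norm is subexponential in $d$ if and only if the profile is holomorphic on the Siegel half-space, which is a strictly stronger condition than having the Monte Carlo exponent $1/2$.

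**AMS subject classifications:** 41A25, 41A27, 41A30, 41A63, 32U15

**Key words:** Neural network, Barron spectrum space, radial function, inverse theorem, curse of dimensionality.

## 1 Introduction

Barron [1] showed that two-layer networks with $n$ neurons converge at the rate $n^{-1/2}$ in any dimension, provided that $|\widehat f|$ has a finite first moment. Meng and Ming [12] developed this condition into the Barron spectrum space $\mathcal B_{s,p}$, with the norm
$$\|f\|_{\mathcal B_{s,p}}=\|f\|_{L^p}+\int\|\xi\|_1^s|\widehat f(\xi)|\,d\xi,\qquad \widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}\,dx,$$
and proved error bounds whose constants are algebraic in the dimension. Related and sharper bounds appear in [7, 10, 11, 20].

Such bounds avoid the curse of dimensionality only if the norm of the target is not itself exponentially large. Meng and Ming also found that, for certain $p$, the radial members of $\mathcal B_{s,p}(\mathbb R^d)$ gain Sobolev smoothness as $d$ grows, with an exponentially large embedding constant [12, Theorem 5.1]. Wojtowytsch [23] proved a related gain for the ReLU Barron space. Two questions arise. Which regularity gives a symmetric function a moderate norm in all dimensions? Is this also the regularity that decides how fast networks converge to it?

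In a fixed dimension, the approximation of radial functions by ridge functions was compared with polynomial approximation in [9, 14]. In high dimension, Eldan and Shamir [3] and Daniely [2] constructed oscillating functions of $|x|$ and of $x\cdot y$ that require exponential width. The first result uses an unbounded domain, and the second a bound on the weights. Safran, Eldan and Shamir [17] showed that for Lipschitz radial functions the width may be polynomial in the dimension or in the inverse accuracy. Under one of the same two restrictions, it cannot in general be polynomial in both. See [21] for other targets. These works give sufficient conditions or particular hard functions. They do not determine the high-dimensional rate of a given function.

We answer both questions for orthogonally invariant functions
$$f(x_1,\dots,x_k)=F(X^TX),\qquad X=(x_1,\dots,x_k)\in\mathbb R^{d\times k},$$
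where $X^TX$ ranges over a convex body $K$ of positive definite matrices. Two domains of complex symmetric matrices are involved:
$$\Omega=\bigcup_{A\in K}\{S:\|A^{-1/2}SA^{-1/2}-I\|<1\},\qquad \mathbb H=\{S:\operatorname{Re}S\succ0\}.\tag{1.1}$$
Let $h$ be the relative extremal function of $K$ in $\Omega$. Unless $F$ is entire, the best dimension independent exponent is
$$\tfrac12\sup\{t\le1: F\text{ extends holomorphically to }\{h<t\}\}.$$
In contrast, the Barron spectrum norm is $e^{o(d)}$ exactly when $F$ is holomorphic on all of $\mathbb H$. For $k=1$ this complements Schoenberg's description [18] of the radial functions that are positive definite in every dimension.

The main step is an inequality for Gaussian means. The mean of a bounded sum of $n$ ridge functions, as a function of the covariance, is exponentially close to a holomorphic function of size $\sqrt n$ on compact subsets of $\Omega$. Several of the tools have classical origins:

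- The factor $\sqrt n$ comes from a rank argument of the kind used by Welch [22].
- We remove the Gaussian smoothing by extrapolation in $d$. This is the generalized jackknife [19], applied to the Wishart operator studied in [8].
- The direct theorem combines Zaharjuta's approach to holomorphic approximation [24], Hörmander's estimates [4], random sampling as in [1], and Mhaskar's emulation of polynomials [13].

Section 2 states the main theorem. Section 3 treats Gaussian means. Sections 4 and 5 prove the inverse and direct parts, and Section 6 deals with the Barron spectrum space.

We use the following notation. The integer $k$ is fixed and $d\ge k$. The space $\mathbb S$ of real symmetric $k\times k$ matrices has dimension $\kappa=k(k+1)/2$ and carries coordinates orthonormal for $\operatorname{tr}(AB)$. Its positive definite cone is $\mathbb P$. A convex body is a compact convex subset of $\mathbb S$ with nonempty interior. Holomorphic functions are defined on subsets of $\mathbb S+i\mathbb S$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. A sequence $C_d>0$ is subexponential if $\limsup d^{-1}\log C_d\le0$. The positive constants $c,C$ may change at each occurrence, and never depend on the network or on $d,n,l,m,\mu$.

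## 2 The approximation exponent and its basic properties

Fix a convex body $K\subset\mathbb P$ and a continuous function $F:K\to\mathbb R$. Put
$$D_d=\{X\in\mathbb R^{d\times k}:X^TX\in K\},\qquad f_d(X)=F(X^TX).$$
Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^ng_i(\theta_i\cdot X)$, with $\theta_i\in\mathbb R^{d\times k}$ and arbitrary locally bounded Borel functions $g_i$. For every locally bounded Borel activation $\sigma$, it contains
$$\mathcal M_n(\sigma)=\Big\{\sum_{i=1}^nc_i\sigma(\theta_i\cdot X+b_i)\Big\}.$$
We call $\sigma$ *smooth* if, on some open interval, it is $C^\infty$ and not a polynomial. Examples are the logistic function, tanh, arctan, softplus and GELU.

**Definition 2.1.** The exponent $\alpha(F)$ is the supremum of all $\alpha\ge0$ for which there is a subexponential sequence $C_d$ such that
$$\inf_{g\in\mathcal R_n}\|f_d-g\|_{L^\infty(D_d)}\le C_dn^{-\alpha}\qquad(n\ge1,\ d\ge k).\tag{2.1}$$
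Replacing $\mathcal R_n$ by $\mathcal M_n(\sigma)$ defines $\alpha_\sigma(F)\le\alpha(F)$.

For a compact subset $L$ of a complex domain $\mathcal O$, the relative extremal function is
$$h_{L,\mathcal O}=\sup\{u: u\text{ plurisubharmonic on }\mathcal O,\ u\le1,\ u|_L\le0\}.$$

**Definition 2.2.** With $\Omega$ as in (1.1), let $\tau(F)$ be the supremum of all $t\in(0,1]$ such that $F$ extends holomorphically to $\{h_{K,\Omega}<t\}$. Set $\tau(F)=0$ if there is no such $t$.

**Theorem 2.1.** *Let $\sigma$ be a smooth activation.*

(i) *If $F$ is not the restriction of an entire function, then*
$$\alpha(F)=\alpha_\sigma(F)=\tau(F)/2.$$
*Every smaller exponent is attained by $\mathcal M_n(\sigma)$ with a constant polynomial in $d$.*

(ii) *If $F$ is the restriction of an entire function, then $\alpha(F)=\alpha_\sigma(F)=\infty$.*

The theorem follows from Theorems 4.1 and 5.1. In particular, $\alpha(F)>0$ if and only if $F$ extends holomorphically to a neighbourhood of $K$, and no exponent lies strictly between $1/2$ and $\infty$.

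**Example 2.1.** Let $k=1$ and $D_d=\{a\le|x|\le1\}$. Then $\Omega$ is the disc $|S-1|<1$, and $h=h_{K,\Omega}$ is the harmonic measure of its boundary in $\Omega\setminus[a^2,1]$. The function $(R^2-|x|^2)^{-1}$ has exponent $h(R^2)/2$ for $1<R<\sqrt2$, and exponent $1/2$ for $R\ge\sqrt2$. Hence every value in $(0,1/2]$ occurs. As $a\to0$, we have $h(\operatorname{sech}^2z)\to\frac4\pi|\operatorname{Im}z|$ for $|\operatorname{Im}z|<\pi/4$, so the first exponent tends to $\frac2\pi\arccos(1/R)$.

**Example 2.2.** Let $k=2$ and $f=\tanh(b\,x_1\cdot x_2)$ with $b>0$. As $S$ ranges over $\Omega$, the entry $S_{12}$ fills the discs with centres $A_{12}$ and radii $\sqrt{A_{11}A_{22}}$, $A\in K$. Such a disc contains $iy$ exactly when $y^2<\det A$. Therefore
$$\alpha(F)=\tfrac12\quad\Longleftrightarrow\quad b\max_{A\in K}\sqrt{\det A}\le\pi/2,$$
and $0<\alpha(F)<1/2$ for larger $b$.

**Example 2.3.** For $k\ge2$, consider the volume $\sqrt{\det X^TX}$, the cosine similarity $x_1\cdot x_2/(|x_1||x_2|)$ and the energy $\sum_{a<b}|x_a-x_b|^{-1}$. Their profiles are holomorphic on $\mathbb H$ and not entire, so each has exponent exactly $1/2$.

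We next describe the geometry of $\Omega$. Write $\mathbb D(A)=\{S:\|A^{-1/2}SA^{-1/2}-I\|<1\}$.

**Lemma 2.1.** *The domain $\Omega$ is bounded and convex, and $K\subset\Omega\subset\mathbb H$. Inversion maps it onto the convex tube $\frac12K^{-1}+\mathbb P+i\mathbb S$. The sets $\mathbb D(A)$, $A\in\operatorname{int}K$, cover $\Omega$ and contain a common ball with real centre.*

*Proof.* The condition $S\in\mathbb D(A)$ reads
$$\begin{pmatrix}A&S-A\\ \bar S-A&A\end{pmatrix}\succ0.$$
It is open and jointly convex in $(A,S)$, and it implies $\operatorname{Re}S\succ0$ and $\|S\|<2\|A\|$. For $A=I$ it is equivalent to $S^*S\prec S+S^*$, that is, to $2\operatorname{Re}S^{-1}\succ I$. By congruence,
$$\mathbb D(A)^{-1}=\{W:\operatorname{Re}W\succ\tfrac12A^{-1}\}.$$
The union of these tubes is convex, because $K$ is convex and inversion is operator convex. All of them contain a fixed neighbourhood of a large multiple of $I$. □

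The following standard facts will be used throughout.

**(a) Extremal functions** [6, §4.5 and Chapter 5]. Let $\mathcal O$ be a bounded convex domain, or $\mathbb H$, which is mapped onto $\mathbb D(I)$ by $S\mapsto2(I+S)^{-1}$. Let $L\subset\mathcal O$ be a convex body. Then $h=h_{L,\mathcal O}$ is continuous and plurisubharmonic, $0\le h<1$, and $\{h=0\}=L$. The sets $\{h\le t\}$, $t<1$, are compact. The sets $\{h<t\}$ are connected, since otherwise $h$ could be raised to $t$ on a component missing $L$. If $U$ is holomorphic, $|U|\le M$ on $\mathcal O$ and $|U|\le\eta\le M$ on $L$, then
$$|U|\le\eta^{1-h}M^h.\tag{2.2}$$

**(b) Polynomial growth** [6, Chapter 5]. A polynomial of degree $m\ge1$ that is bounded by $1$ on a fixed convex body is bounded by $C^m$ on any fixed complex ball. The sum of the norms of its coefficients is also at most $C^m$. By duality and Cauchy's formula, this applies to polynomials with values in a Banach space.

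**(c) Cutoffs** [5, §1.4]. Given a compact set $L\subset\mathbb S$, $\delta>0$ and $m\ge1$, there is a smooth $\chi$ equal to $1$ on $L$ and supported within distance $\delta$ of $L$, with $|\partial^\beta\chi|\le(Cm/\delta)^{|\beta|}$ for $|\beta|\le m$.

**(d) Hörmander's theorem** [4, Theorem 4.4.2]. Let $\mathcal O$ be pseudoconvex, $\phi$ plurisubharmonic, and $w$ a $\bar\partial$-closed $(0,1)$-form. If the right side below is finite, then $\bar\partial v=w$ has a solution with
$$\int_{\mathcal O}|v|^2e^{-\phi}(1+|S|^2)^{-2}\le\int_{\mathcal O}|w|^2e^{-\phi}.$$

**(e) Concentration.** Let $Z$ be a standard Gaussian $d\times k$ matrix and $\mathbf W_d=Z^TZ/d$. Bernstein's inequality gives, for $0<\delta\le1$ and $1\le m\le d$,
$$\Pr(|\mathbf W_d-I|\ge\delta)\le Ce^{-c\delta^2d},\qquad \mathbb E|\mathbf W_d-I|^m\le(Cm/d)^{m/2}.$$

## 3 Gaussian means of two-layer networks

Let $\gamma_S$ be the density of a $d\times k$ matrix with independent $N(0,S/d)$ rows. For $g\in L^\infty(D_d)$, write $\|g\|_\infty$ for its norm and set
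$$\mathcal G_dg(S)=\int_{D_d}g(X)\gamma_S(X)\,dX.$$

**Theorem 3.1.** *Let $K'\subset\operatorname{int}K$ be compact, and let $\Omega'$ be open with $K\subset\Omega'\Subset\Omega$. For every $g\in\mathcal R_n$ there is a holomorphic function $U$ on $\Omega'$ such that*
$$\sup_{\Omega'}|U|\le C\sqrt n\,\|g\|_\infty,\qquad\sup_{K'}|\mathcal G_dg-U|\le C\sqrt n\,e^{-cd}\|g\|_\infty.$$
*The constants depend only on $K,K',\Omega'$.*

Nothing is assumed about the size of the individual terms of $g$, or about its values outside $D_d$.

To prove the theorem we estimate the Taylor coefficients of $\mathcal G_dg$. Fix a convex body $K_1\subset\operatorname{int}K$. For $A\in K_1$, substitute $Z=\sqrt d\,XA^{-1/2}$ and regard $g$ as a function of $Z$. This preserves $\mathcal R_n$. The image $D$ of $D_d$ satisfies
$$\{|Z^TZ-dI|\le2\delta d\}\subset D\subset\{|Z|^2\le Cd\},\tag{3.1}$$
with $\delta,C$ independent of $A$.

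Let $\varphi_\Sigma$ be the density of a matrix with independent $N(0,\Sigma)$ rows, continued analytically in $\Sigma$, and let $\varphi=\varphi_I$. A Gaussian integration gives, for complex symmetric $B$ with $\|B\|<1$,
$$\|\varphi_{I+B}/\varphi\|_{L^2(\varphi)}=\det(I-B\bar B)^{-d/4}\le(1-\|B\|^2)^{-dk/4}.\tag{3.2}$$

For a homogeneous polynomial $Q$ of degree $2l$ on $\mathbb R^{d\times k}$, with complex coefficients, define
$$\Lambda(Q,g)=\frac1{2^ll!}\int_Dg\,Q(\partial)\varphi\,dZ,\qquad[Q]=\frac1{2^ll!}\big\|\varphi^{-1}Q(\partial)\varphi\big\|_{L^2(\varphi)}.$$
Then $|\Lambda(Q,g)|\le[Q]\|g\|_\infty$. If $Q(\xi)=T\cdot\xi^{\otimes2l}$ for a tensor $T$, the orthogonality of Hermite polynomials gives
$$[Q]=\frac{\sqrt{(2l)!}}{2^ll!}\,|\operatorname{Sym}T|\le|T|.\tag{3.3}$$

Put $Q_{B,l}(\xi)=(\operatorname{tr}B\xi^T\xi)^l$. By the heat equation,
$$\mathcal G_dg\big(A^{1/2}(I+B)A^{1/2}\big)=\int_Dg\,\varphi_{I+B}\,dZ=\sum_{l\ge0}\Lambda(Q_{B,l},g).\tag{3.4}$$
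Apply Cauchy's inequality to $z\mapsto\varphi_{I+zB}/\varphi$ on the circle $|z|^2=l/(2d)$. By (3.2),
$$[Q_{B,l}]\le(Cd/l)^{l/2}\qquad(\|B\|\le1,\ 1\le l\le d).\tag{3.5}$$

**Lemma 3.1.** *There are $c_1,c_2>0$ with the following property. If $g=\sum_ig_i(\theta_i\cdot Z)$, $1\le l\le c_2d$, and $Q(\theta_i)=0$ for every $i$, then*
$$|\Lambda(Q,g)|\le Ce^{-c_1d}[Q]\,\|g\|_\infty.$$

*Proof.* There are polynomials $q_\beta$ such that, for every smooth $\chi$ on $\mathbb S$,
$$Q(\partial)\big(\chi(Z^TZ)\varphi\big)=\varphi\sum_{|\beta|\le2l}q_\beta(Z)\,(\partial^\beta\chi)(Z^TZ).\tag{3.6}$$
First take $\chi(S)=e^{\operatorname{tr}YS}$, with $Y$ real and $|Y|\le\varepsilon\le1/4$. This gives
$$\sum_\beta q_\beta Y^\beta=\varphi_\Sigma^{-1}Q(\partial)\varphi_\Sigma,\qquad\Sigma=(I-2Y)^{-1}.$$
By (3.3) and a linear substitution, the right side has norm at most $4^ll!\,[Q]$ in $L^2(\varphi_\Sigma)$. By (3.1), $\varphi\le e^{C\varepsilon d}\varphi_\Sigma$ on $D$. Fact (b) therefore yields
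$$\sum_\beta\|q_\beta\|_{L^2(D,\varphi)}\le C_\varepsilon^l\,e^{C\varepsilon d}\,2^ll!\,[Q].$$

Next choose $\chi$ by (c), equal to $1$ for $|S-dI|\le\delta d$ and supported in $|S-dI|\le2\delta d$. If $c_2$ is small, its derivatives of order at most $2l$ are bounded by $1$. In the sense of distributions,
$$Q(\partial)g=\sum_iQ(\theta_i)\,g_i^{(2l)}(\theta_i\cdot Z)=0.$$
Thus we may subtract (3.6), which is supported in $D$, from $Q(\partial)\varphi=q_0\varphi$ in the definition of $\Lambda(Q,g)$. The difference vanishes outside the set $|Z^TZ-dI|\ge\delta d$, whose Gaussian measure is at most $Ce^{-c_0d}$. By the Cauchy–Schwarz inequality,
$$|\Lambda(Q,g)|\le C\,C_\varepsilon^l\,e^{C\varepsilon d-c_0d/2}[Q]\,\|g\|_\infty.$$
Choose $\varepsilon$ and then $c_2$ small, and take $c_1=c_0/4$. □

**Lemma 3.2.** *If $g\in\mathcal R_n$, $\|B\|\le1$ and $0\le l\le cd$, then $|\Lambda(Q_{B,l},g)|\le C\sqrt n\,\|g\|_\infty$.*

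*Proof.* We may assume $l\ge1$. Let $\mathsf B$ be the operator $\xi\mapsto\xi B$. Let $\Pi$ be the orthogonal projection onto the span of $\theta_1^{\otimes l},\dots,\theta_n^{\otimes l}$, and define
$$P(\xi)=\big(\mathsf B^{\otimes l}\Pi\,\xi^{\otimes l}\big)\cdot\xi^{\otimes l}.\tag{3.7}$$
The operator $\mathsf B^{\otimes l}\Pi$ has norm at most $1$ and rank at most $n$. Its Hilbert–Schmidt norm is thus at most $\sqrt n$, and $[P]\le\sqrt n$ by (3.3). Moreover $P(\theta_i)=Q_{B,l}(\theta_i)$ for all $i$. Lemma 3.1, applied to $Q_{B,l}-P$, and (3.5) give
$$|\Lambda(Q_{B,l},g)|\le\Big(\sqrt n+Ce^{-c_1d}\big(\sqrt n+(Cd/l)^{l/2}\big)\Big)\|g\|_\infty.$$
For small $c$ and $l\le cd$, we have $(Cd/l)^{l/2}\le e^{c_1d}$. □

*Proof of Theorem 3.1.* We may assume that $\|g\|_\infty=1$ and that $d$ is large. Call a quantity *small* if it is at most $C\sqrt n\,e^{-cd}$. Choose a convex domain $\Omega''$ with $\Omega'\Subset\Omega''\Subset\Omega$. Choose $K_1\supset K'$ so large that the sets $\mathbb D(A)$, $A\in K_1$, cover $\overline{\Omega''}$.

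Let $p_A$ be the Taylor polynomial of $\mathcal G_dg$ at $A$ of degree $\lfloor cd\rfloor-1$, with $c$ from Lemma 3.2. By (3.4) and that lemma, $|p_A|\le C\sqrt n$ on each compact subset of $\mathbb D(A)$. The lemma holds at every point of $K_1$, so it also bounds the Taylor remainder. Hence $p_A-\mathcal G_dg$ is small on $K_1\cap\{|S-A|\le\rho\}$, for a fixed $\rho>0$. We take $\rho$ so small that this set lies in $\mathbb D(A)$.

For fixed $A,A'\in K_1$, the difference $p_A-p_{A'}$ is small on compact subsets of the convex set $\mathbb D(A)\cap\mathbb D(A')$. If $|A-A'|\le\rho/2$, it is small on a convex body in that set, and (2.2) proves the assertion. In general, join $A$ to $A'$ by finitely many such steps. The difference is then small on the common ball of Lemma 2.1, and (2.2) applies again.

Choose finitely many $A_j\in K_1$ and $\chi_j\in C_c^\infty(\mathbb D(A_j))$ with $\sum\chi_j=1$ near $\overline{\Omega''}$. Put $V=\sum\chi_jp_{A_j}$. On $\Omega''\cap\mathbb D(A_i)$,
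$$\bar\partial V=\sum_j(p_{A_j}-p_{A_i})\,\bar\partial\chi_j,$$
so $\bar\partial V$ is small on $\Omega''$. By (d), there is a function $v$, small in $L^2(\Omega'')$, such that $U=V-v$ is holomorphic.

For each fixed $A\in K_1$, the holomorphic function $U-p_A$ is locally small in $L^2$ on $\Omega''\cap\mathbb D(A)$. By the mean value inequality it is small on compact subsets. Finite coverings of $\overline{\Omega'}$ and $K'$ now give both estimates. □

## 4 Necessary conditions for a dimension independent rate

**Theorem 4.1.** *Suppose that (2.1) holds with a subexponential sequence $C_d$.*

(i) *If $0<\alpha\le1/2$, then $F$ extends holomorphically to $\{h_{K,\Omega}<2\alpha\}$.*

(ii) *If $\alpha>1/2$, then $F$ is the restriction of an entire function.*

The proof requires us to recover $F$ from its Gaussian means with exponential accuracy. For a function $v$ on $\mathbb P$ of polynomial growth, set
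$$\mathcal W_dv(S)=\mathbb E\,v(S^{1/2}\mathbf W_dS^{1/2}).$$
We extend $F$ by zero to $\mathbb P$, so that $\mathcal W_dF=\mathcal G_df_d$.

The operators $\mathcal W_d$ commute. Indeed, for independent copies $\mathbf W,\mathbf W'$ of $\mathbf W_d,\mathbf W_{d'}$, orthogonal invariance gives
$$\mathcal W_d\mathcal W_{d'}v(S)=\mathbb E\,v(S^{1/2}\mathbf W^{1/2}\mathbf W'\mathbf W^{1/2}S^{1/2}).$$
The matrices $\mathbf W^{1/2}\mathbf W'\mathbf W^{1/2}$ and $\mathbf W'^{1/2}\mathbf W\mathbf W'^{1/2}$ have the same eigenvalues and orthogonally invariant laws, hence the same law.

For integers $\lambda\ge k$ and $m\ge1$, define
$$R_m=\sum_{j=0}^mc_{m,j}\mathcal W_{\lambda(m+j)},\qquad c_{m,j}=\frac{(-1)^{m-j}(m+j)^m}{j!\,(m-j)!}.$$
Then $\sum_j|c_{m,j}|\le(4m)^m/m!\le11^m$.

**Lemma 4.1.** *Let $S\in K$ and $\delta>0$. Suppose that $|v|\le M$ on $\mathbb P$, and that $U$ is holomorphic with $|U|\le M$ on the complex ball $|T-S|<\delta$. If $|v-U|\le\eta$ at the points of $\mathbb P$ in this ball, then*
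$$|v(S)-R_mv(S)|\le2\cdot11^m\Big(\eta+M\Big(\frac{C}{\delta\sqrt\lambda}\Big)^m\Big),$$
*where $C$ depends only on $K$.*

*Proof.* The matrix $\mathbf W_d$ is an average of $d$ independent, identically distributed matrices with mean $I$. So, for a polynomial $q$ of degree at most $m$, the value $\mathcal W_dq(S)$ is a polynomial in $1/d$ of degree at most $m$, with constant term $q(S)$. For $0\le i\le m$, the sum $\sum_jc_{m,j}(m+j)^{-i}$ is the $m$-th difference of $x^{m-i}/m!$. It equals $1$ for $i=0$ and $0$ otherwise. Thus $R_mq=q$.

Let $q$ be the Taylor polynomial of $U$ at $S$ of degree $m-1$. Cauchy's inequalities, used separately for $|T-S|\le\delta/2$ and $|T-S|>\delta/2$, give
$$|v(T)-q(T)|\le\eta+3M(2|T-S|/\delta)^m\qquad(T\in\mathbb P).$$
Apply $I-R_m$ to $v-q$ and use (e). □

**Lemma 4.2.** *Let $\mathcal O$ be $\Omega$ or $\mathbb H$, and let $0<t\le1$. Suppose that for every compact $K'\subset\operatorname{int}K$ and every convex domain $\mathcal O'$ with $K\subset\mathcal O'\Subset\mathcal O$, there are $c>0$ and a subexponential sequence $C_d$ with the following property. For all integers $1\le\mu\le cd$, some holomorphic function $U_{d,\mu}$ on $\mathcal O'$ satisfies*
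$$\sup_{K'}|\mathcal W_dF-U_{d,\mu}|\le C_de^{-t\mu},\qquad\sup_{\mathcal O'}|U_{d,\mu}|\le C_de^{(1-t)\mu}.\tag{4.1}$$
*Then $F$ extends holomorphically from $K$ to $\{h_{K,\mathcal O}<t\}$.*

*Proof.* Fix convex bodies $K_0\subset K_1\subset K'\subset K$, each in the interior of the next. Fix $\mathcal O'$ and an integer $J>5/t$. The integer $\lambda\ge J/c$ will be taken large in terms of these data.

*Step 1: convergence.* Put $U_m=\sum_jc_{m,j}U_{\lambda(m+j),Jm}$. For large $m$,
$$\sup_{K'}|R_mF-U_m|\le12^me^{-tJm},\qquad\sup_{\mathcal O'}|U_m|\le12^me^{(1-t)Jm},\qquad\sup_{\mathbb P}|R_mF|\le12^m.$$
By commutativity,
$$R_{m+1}F-R_mF=(I-R_m)R_{m+1}F-(I-R_{m+1})R_mF.$$
Apply Lemma 4.1 to the two terms at points of $K_1$, with $U=U_{m+1}$ and $U=U_m$, respectively. The radius $\delta$ depends only on $K_1,K',\mathcal O'$. If $C/(\delta\sqrt\lambda)\le e^{-J}$, both terms are $O(132^me^{-tJm})$. Since $132<e^5$, inequality (2.2) gives
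$$|U_{m+1}-U_m|\le C\exp\big((5-tJ+Jh_{K_1,\mathcal O'})m\big)\quad\text{on }\mathcal O'.$$
Hence $U_m$ converges to a holomorphic function $\widetilde F$ on $\{h_{K_1,\mathcal O'}<t-5/J\}$, and $R_mF\to\widetilde F$ uniformly on $K_1$.

*Step 2: identification of the limit.* The bounds for $R_m$ grow with $m$, so it remains to prove that $\widetilde F=F$ on $K_0$. By (e), there is an integer $\lambda'$, depending only on $K_0,K_1$, such that
$$\Pr\big(S^{1/2}\mathbf W_{\lambda'm}S^{1/2}\notin K_1\big)\le24^{-m}\qquad(S\in K_0).$$
For such $S$ it follows that
$$\mathcal W_{\lambda'm}R_mF(S)\to\widetilde F(S),\qquad\mathcal W_{\lambda'm}F(S)\to F(S).$$
By (3.2), $\mathcal W_{\lambda'm}F$ is holomorphic and bounded by $e^m\sup|F|$ on a ball about $S$ whose radius is independent of $m$ and $\lambda$. For large $\lambda$, Lemma 4.1 with $\eta=0$ gives $(I-R_m)\mathcal W_{\lambda'm}F(S)\to0$. By commutativity, $\widetilde F(S)=F(S)$.

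*Step 3: exhaustion.* Let $K_0,K_1$ increase to $\operatorname{int}K$, let $\mathcal O'$ increase to $\mathcal O$, and let $J$ increase to infinity. The domains obtained in Step 1 are connected and increasing, so the extensions are compatible.

The functions $h_{K_1,\mathcal O'}$ decrease to a plurisubharmonic function $u\le1$ that vanishes on $\operatorname{int}K$. It vanishes on all of $K$, because a segment is not thin at its endpoint [16, §3.8]. Thus $u\le h_{K,\mathcal O}$, and the domains cover $\{h_{K,\mathcal O}<t\}$. The extension equals $F$ on $\operatorname{int}K$, and on $K$ by continuity. □

*Proof of Theorem 4.1.* (i) Put $t=2\alpha$. For $j\ge0$, choose $g^{j}\in\mathcal R_{\lceil e^{2j}\rceil}$ with $\|f_d-g^j\|_\infty\le2C_de^{-tj}$, and put $g^{-1}=0$. We may assume $C_d\ge\sup|F|$.

Apply Theorem 3.1 to each difference $g^j-g^{j-1}$, $0\le j\le\mu$, and add the results. The sum $U_{d,\mu}$ satisfies
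$$\sup_{\mathcal O'}|U_{d,\mu}|\le M:=CC_d(\mu+1)e^{(1-t)\mu},\qquad\sup_{K'}|\mathcal W_dF-U_{d,\mu}|\le2C_de^{-t\mu}+Me^{-cd}.$$
For $\mu\le cd$ this is (4.1), with another subexponential sequence. Lemma 4.2 proves (i).

(ii) Fix a closed ball $K_1\subset\operatorname{int}K$ and a point $A\in K_1$. In the notation of Section 3, put
$$M_l=\sup_{\|B\|\le1}|\Lambda(Q_{B,l},f_d)|,\qquad\lambda l\le d\le2\lambda l.$$
Here $\lambda$ is large, and the constants below do not depend on it.

Let $g\in\mathcal R_n$ and let $P$ be given by (3.7). Since $f_d$, $D$ and $\varphi$ are invariant under $O(d)$, we have $\Lambda(P,f_d)=\Lambda(P_0,f_d)$, where $P_0(\xi)=\mathbb E\,P(O\xi)$ and $O$ is Haar distributed. For $|\xi|\le1$,
$$|P_0(\xi)|^2\le n\,\big|\mathbb E(O\xi)^{\otimes2l}\big|^2=n\,\mathbb E(O\xi\cdot\xi)^{2l}\le n(2l/d)^l.$$
The last step uses Minkowski's inequality over the columns of $\xi$, and the bound $(2l/d)^l$ for the $2l$-th moment of a coordinate on the unit sphere.

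Being invariant, $P_0$ has the form $q(\xi^T\xi)$ with $q$ homogeneous of degree $l$. By (b), $|q|\le\sqrt n\,(Cl/d)^{l/2}$ on the complex unit sphere. The reproducing formula on that sphere, with normalized measure, reads
$$q(T)=\binom{l+\kappa-1}{l}\int_{|B'|=1}q(\overline{B'})\,(\operatorname{tr}B'T)^l\,dB'.$$
Consequently $|\Lambda(P,f_d)|\le\sqrt n\,(Cl/d)^{l/2}M_l$. This is at most $M_l/2$ if $n=\lfloor(d/(C_0l))^l\rfloor$ with a large constant $C_0$.

Now write
$$\Lambda(Q_{B,l},f_d)=\Lambda(P,f_d)+\Lambda(Q_{B,l}-P,f_d-g)+\Lambda(Q_{B,l}-P,g),$$
and choose $g$ with $\|f_d-g\|_\infty\le2C_dn^{-\alpha}$. By (3.5) and Lemma 3.1, for all large $l$,
$$M_l\le(C\lambda)^{l/2}\big(C_dn^{-\alpha}+e^{-c_1d}\big)\le(C\lambda^{1/2-\alpha})^l.$$
This bound is uniform in $A\in K_1$. By (3.4) and Taylor's formula, $R_lF$ lies within $(C\lambda^{1/2-\alpha})^l$ of a polynomial of degree less than $l$ on $K_1$.

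By (i), $F$ is holomorphic near $K$, so Lemma 4.1 gives $|F-R_lF|\le(C/\sqrt\lambda)^l$ on $K_1$. Since $\lambda$ is arbitrary, the error of best polynomial approximation of $F$ on $K_1$ decays faster than every geometric sequence. By (b), the best approximants converge on every complex ball. Their entire limit equals $F$ on $K_1$, and hence on $K$. □

## 5 Sufficient conditions for a dimension independent rate

**Theorem 5.1.** *Let $\sigma$ be a smooth activation.*

(i) *If $F$ extends holomorphically to $\{h_{K,\Omega}<t\}$, $0<t\le1$, then for every $0<\alpha<t/2$,*
$$\inf_{g\in\mathcal M_n(\sigma)}\|f_d-g\|_{L^\infty(D_d)}\le C\big(d^{k^2+k+2}/n\big)^\alpha.$$

(ii) *If $F$ is entire, then $\alpha_\sigma(F)=\infty$.*

We need two lemmas. The first is known; see [13, 15].

**Lemma 5.1.** *On a compact set, a polynomial of degree $m$ in $N$ variables is a uniform limit of $\sigma$-networks with $\binom{m+N}{N}$ neurons.*

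*Proof.* There is a point $b$ at which no derivative of $\sigma$ vanishes [15, §3]. The monomial $x^\beta$ is a multiple of $\partial_w^\beta\sigma(w\cdot x+b)|_{w=0}$. Replace these derivatives by forward differences on the nodes $\varepsilon\beta$, $|\beta|\le m$, and let $\varepsilon\to0$. □

The second lemma approximates holomorphic functions by Laplace transforms. We state it for both pairs
$$(L,\mathcal V)=(K^{-1},\tfrac12K^{-1})\qquad\text{and}\qquad(L,\mathcal V)=(K,\{0\}).$$
Put $\mathcal T=\mathcal V+\mathbb P+i\mathbb S$ and $h=h_{L,\mathcal T}$. In the first case $h(W)=h_{K,\Omega}(W^{-1})$, and in the second $h=h_{K,\mathbb H}$. So $h$ has the properties listed in (a).

**Lemma 5.2.** *Let $0\le a<t\le1$ and $q\in\mathbb N$, and let $u$ be holomorphic on $\{h<t\}$. For every sufficiently small $\varepsilon>0$ and every $\mu\ge1$, there is $\psi\in C^q(\mathbb S)$, supported in $\overline{\mathbb P}$, such that*
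$$\Big|u(W)-\int\psi(Y)e^{-\operatorname{tr}WY}dY\Big|\le Ce^{(a-t+2\varepsilon)\mu}\qquad(h(W)\le a),$$
$$|\partial^\beta\psi(Y)|\le C\exp\Big((1-t+\varepsilon)\mu+\min_{V\in\mathcal V}\operatorname{tr}VY+\varepsilon\operatorname{tr}Y\Big)\qquad(|\beta|\le q).$$

*Proof.* Take $\varepsilon$ with $a+2\varepsilon<t$ and $\{h\le a\}\subset\mathcal T+\varepsilon I$. Put $\nu=q+\kappa+3$ and $u_1=u\,(\det W)^\nu$. Choose $\chi\in C_c^\infty(\{h<t\})$ equal to $1$ on $\{h\le t-\varepsilon\}$. By (d) with $\phi=2\mu h$, we can solve $\bar\partial v=u_1\bar\partial\chi$ with
$$\int_{\mathcal T}|v|^2e^{-2\mu h}(1+|W|^2)^{-2}\le Ce^{-2(t-\varepsilon)\mu}.$$
The function $u_2=(\chi u_1-v)(\det W)^{-\nu}$ is holomorphic on $\mathcal T$. Since $v$ is holomorphic on $\{h<a+\varepsilon\}$, the mean value inequality gives $|u-u_2|\le Ce^{(a-t+2\varepsilon)\mu}$ on $\{h\le a\}$.

Let $W\in\mathcal T+\varepsilon I$. The ball of radius $\varepsilon$ about $W$ lies in $\mathcal T$. All singular values of $W$ are at least $\varepsilon$, so $|\det W|\ge c(1+|W|)$. The mean value inequality for $\chi u_1-v$ therefore gives
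$$|u_2(W)|\le Ce^{(1-t+\varepsilon)\mu}(1+|W|)^{-q-\kappa-1}.$$
Define
$$\psi(Y)=(2\pi)^{-\kappa}\int_{\mathbb S}u_2(V+iV')\,e^{\operatorname{tr}(V+iV')Y}\,dV',\qquad V\in\mathcal V+\mathbb P+\varepsilon I.$$
By Cauchy's theorem, this does not depend on $V$. Moreover $|\partial^\beta\psi(Y)|\le Ce^{(1-t+\varepsilon)\mu+\operatorname{tr}VY}$, uniformly in $V$. Taking the infimum over $V$ proves the stated bound and shows that $\psi$ vanishes outside $\overline{\mathbb P}$. By Fourier inversion, $u_2$ is the Laplace transform of $\psi$ on $\mathcal T+\varepsilon I$. □

*Proof of Theorem 5.1.* (i) Fix a small $\varepsilon>0$ and an integer $q>2k(k+1)/\varepsilon$.

*Step 1: an integral representation.* Apply Lemma 5.2 to the first pair, with $a=0$ and
$$u(W)=F(W^{-1})(\det W)^{-(k+1)/2}.$$
Let $Z\in\mathbb R^{(k+1)\times k}$ have independent $N(0,S)$ rows, where $S=W^{-1}\in K$. The Wishart density of $Y=Z^TZ/2$ on $\mathbb P$ is $c_k(\det W)^{(k+1)/2}e^{-\operatorname{tr}WY}$. Hence $H(Z)=c_k^{-1}\operatorname{Re}\psi(Z^TZ/2)$ satisfies
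$$|F(S)-\mathbb EH(Z)|\le Ce^{(2\varepsilon-t)\mu}.$$

Set $\omega(Z)=\frac14\min_{A\in K}\operatorname{tr}(A^{-1}Z^TZ)$, which is comparable to $|Z|^2$. For every $S\in K$ the density of $Z$ is at most $Ce^{-2\omega}$, while
$$|H|\le Ce^{(1-t+\varepsilon)\mu+(1+C_0\varepsilon)\omega},$$
where $C_0$ depends only on $K$. The derivatives of $H$ up to order $q$ obey the same bound, up to a polynomial factor in $|Z|$.

Choose a smooth $0\le\zeta\le1$, equal to $1$ on $\{\omega\le1\}$ and supported in $\{\omega<1+\varepsilon\}$. Put $H_\mu(Z)=H(Z)\zeta(Z/\sqrt\mu)$. Integrating the preceding bounds over $\{\omega>\mu\}$ and over $\{\omega<(1+\varepsilon)\mu\}$, we obtain
$$|F(S)-\mathbb EH_\mu|\le C\eta,\qquad(\mathbb EH_\mu^2)^{1/2}\le Ce^\mu\eta,\qquad\|H_\mu\|_{C^q}\le Ce^{2\mu}\eta.\tag{5.1}$$
Here $\eta=e^{(C_1\varepsilon-t)\mu}$, and $C_1$ depends only on $K$.

*Step 2: sampling.* Let $G_1,\dots,G_N$ be independent standard Gaussian $(k+1)\times d$ matrices, with $N=\lceil d^2e^{2\mu}\rceil$. The rows of $G_iX$ are independent and distributed as $N(0,X^TX)$. For a fixed $X\in D_d$, Bernstein's inequality and (5.1) give
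$$\Big|f_d(X)-\frac1N\sum_{i=1}^NH_\mu(G_iX)\Big|\le C\eta\Big(1+\frac{\sqrt y}{d}+\frac y{d^2}\Big)\tag{5.2}$$
with probability at least $1-2e^{-y}$.

The set $D_d$ has a net of mesh $e^{-2\mu}/d$ with at most $e^{Cd^2\mu}$ points. Take $y$ to be a large multiple of $d^2\mu$. With positive probability, (5.2) holds on the whole net and $\max_i|G_i|\le Cd\mu$. Fix such a sample. By (5.1) and the Lipschitz continuity of $F$, the left side of (5.2) is at most $C\mu\eta$ on all of $D_d$.

*Step 3: the network.* All the points $G_iX$ lie in a cube of side $R=Cd\mu$ in $\mathbb R^{k(k+1)}$. By Jackson's theorem and (5.1), $H_\mu$ lies within $C\eta$ on this cube of a polynomial of degree $q+\lceil Re^{2\mu/q}\rceil$. Apply Lemma 5.1 to this polynomial, and substitute the result in each of the $N$ terms. By the choice of $q$, we obtain a network with error $C\mu\eta$ and at most
$$C\,d^{k^2+k+2}e^{(2+\varepsilon)\mu}$$
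neurons.

Take $\varepsilon$ so small that $\alpha(2+\varepsilon)<t-C_1\varepsilon$, and choose $\mu$ to make this number equal to $n$. This proves (i) when $\mu\ge1$. Otherwise the zero network suffices.

(ii) Fix $\alpha>0$ and $0<y<1$. The Taylor polynomial of $F$ of degree $l$ has error at most $C_yy^{2\alpha l}$ on $K$. As a function of $X$, it has degree at most $2l$. By Lemma 5.1 it is a limit of networks of width
$$\binom{2l+dk}{dk}\le(1-y)^{-dk-1}y^{-2l}.$$
The error with $n$ neurons is therefore at most $C'_y(1-y)^{-\alpha dk}n^{-\alpha}$. The infimum of these constants over $y$ is subexponential in $d$. □

## 6 Application to the Barron spectrum space

For $s\ge0$ and $1\le p\le2$, define
$$b_d(F)=\inf\{\|f\|_{\mathcal B_{s,p}(\mathbb R^{dk})}:f=f_d\text{ on }D_d\}.$$

**Theorem 6.1.** *The numbers $b_d(F)$ are bounded by a subexponential sequence if and only if $F$ extends holomorphically to $\mathbb H$.*

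**Remark 6.1.** For radial functions, the condition says that the profile is holomorphic in the sector $|\arg r|<\pi/4$, where $r=|x|$. Thus a subexponential norm in all dimensions forces far more than the finite gain of smoothness in [12, Theorem 5.1]. The condition depends on neither $s$ nor $p$. The functions in Examples 2.1 and 2.2 have poles in $\mathbb H$, so their norms grow at least exponentially along a sequence of dimensions. Nevertheless, for large $R$ or small $b$, they are approximated at every rate below $1/2$ with constants polynomial in $d$.

The proof uses the Gaussians $e_A(X)=\exp(-\pi\operatorname{tr}AX^TX)$ with $\operatorname{Re}A\succeq I$. We have $\|e_A\|_{L^p}\le1$ and $\widehat{e_A}=(\det A)^{-d/2}e_{A^{-1}}$. Also $\operatorname{Re}A^{-1}=A^{-1}(\operatorname{Re}A)\bar A^{-1}\succeq\|A\|^{-2}I$. Hence
$$\|e_A\|_{\mathcal B_{s,p}}\le C(d\|A\|)^s\Big(\frac{|\det A|}{\det\operatorname{Re}A}\Big)^{d/2}.\tag{6.1}$$

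**Lemma 6.1.** *Let $0\le a<t\le1$, and let $F$ be holomorphic on $\{h_{K,\mathbb H}<t\}$. For small $\varepsilon>0$ and all $\mu\ge1$, there is an entire function $F_\mu$ such that*
$$\sup_{\{h_{K,\mathbb H}\le a\}}|F-F_\mu|\le C_\varepsilon e^{(a-t+2\varepsilon)\mu},\qquad\|F_\mu(X^TX)\|_{\mathcal B_{s,p}}\le C_\varepsilon d^se^{(1-t+C_1\varepsilon)\mu},$$
*where $C_1$ does not depend on $\varepsilon$.*

*Proof.* Apply Lemma 5.2 to the second pair, with $u(S)=F(S)e^{\pi\operatorname{tr}S}$. On the compact set $\{h_{K,\mathbb H}\le a\}$ we have $\operatorname{Re}S\succeq2c_0I$ for some $c_0>0$. Put
$$F_\mu(S)=\int_{\operatorname{tr}Y\le2\mu/c_0}\psi(Y)e^{-\operatorname{tr}(Y+\pi I)S}\,dY.$$
For $\varepsilon\le c_0$, the omitted part of the integral is at most $C_\varepsilon e^{(\varepsilon-t)\mu}$ on that set. The norm estimate follows from the bound for $\psi$ and from (6.1) with the real matrices $A=I+Y/\pi$. □

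*Proof of Theorem 6.1. Necessity.* Let $f$ be an extension of $f_d$ with subexponential norm. The unit $\ell_1$ ball has volume at most $2$ in every dimension, so the Hausdorff–Young inequality gives $\|\widehat f\|_{L^1}\le2\|f\|_{\mathcal B_{s,p}}$; compare [12, Corollary 2.2]. The function
$$U(S)=\int\widehat f(\xi)\exp\big(-2\pi^2d^{-1}\operatorname{tr}S\xi^T\xi\big)\,d\xi$$
is holomorphic on $\mathbb H$ and bounded there by $\|\widehat f\|_{L^1}$. For $S\in\mathbb P$ it equals $\int f\gamma_S\,dX$. By (e), on each compact subset of $\operatorname{int}K$,
$$|U-\mathcal W_dF|\le Ce^{-cd}\|\widehat f\|_{L^1}.$$
Lemma 4.2 with $\mathcal O=\mathbb H$ and $t=1$ extends $F$ to $\mathbb H$.

*Sufficiency.* We first show that if $v$ is holomorphic and $|v|\le1$ on $\{h_{K,\mathbb H}<1/2\}$, then
$$b_d(v)\le C_2^d\tag{6.2}$$
for a constant $C_2\ge2$. Put $m=kd+\lceil s\rceil+\kappa+1$. By (c), take a cutoff $\chi$ of order $m$, equal to $1$ on $K$ and supported in a fixed small real neighbourhood of $K$. By Cauchy's inequalities,
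$$\big|\partial^\beta\big(\chi v\,e^{\pi d\operatorname{tr}S}\big)\big|\le C^dd^{|\beta|}\qquad(|\beta|\le m).$$
Fourier inversion on $\mathbb S$, with frequencies scaled by $d$, gives
$$(\chi v)(X^TX)=\int_{\mathbb S}w(Y)\,e_{d(I+iY)}(X)\,dY,\qquad|w(Y)|\le C^d(1+|Y|)^{-m}.$$
By (6.1), the norm of $e_{d(I+iY)}$ is at most $Cd^{2s}(1+|Y|)^{s+kd/2}$. Integration proves (6.2).

Now apply Lemma 6.1 with $t=1$, $a=1/2$, $\varepsilon\le1/8$ and $\mu=4d\log C_2$. Estimating $F-F_\mu$ by (6.2), we obtain
$$b_d(F)\le C_\varepsilon d^s\,C_2^{4C_1\varepsilon d}+C_\varepsilon.$$
Since $\varepsilon$ is arbitrarily small, the theorem follows. □

The ReLU activation is not smooth, but Lemma 6.1 gives the following for it.

**Corollary 6.1.** *If $F$ is holomorphic on $\{h_{K,\mathbb H}<t\}$ for some $0<t\le1$ and is not entire, then*
$$t/2\le\alpha_{\rm ReLU}(F)\le\tau(F)/2.$$
*For every $F$, the exponent $\alpha_{\rm ReLU}(F)$ is positive if and only if $F$ extends holomorphically to a neighbourhood of $K$.*

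*Proof.* The sets $D_d$ lie in cubes of fixed side. By [7, Theorem 2], a function $f\in\mathcal B_{2,2}$ is uniformly approximated there by $n+3$ ReLU neurons with error $C\|f\|_{\mathcal B_{2,2}}\sqrt{(d+\log n)/n}$. Apply this to the real part of $F_\mu(X^TX)$ from Lemma 6.1, with $a=0$ and $n=e^{2\mu}$. This gives $\alpha_{\rm ReLU}(F)\ge t/2$, whether or not $F$ is entire. The remaining assertions follow from Theorem 4.1 and fact (a). □

## 7 Conclusion

For functions of a Gram matrix, both the dimension independent exponent and the subexponential growth of the Barron spectrum norm are decided by holomorphic continuation of the profile. The exponent is governed by the bounded domain $\Omega$, and the norm by the larger half-space $\mathbb H$.

Three matters are not settled here. We have assumed that $K$ contains no singular matrices; the lower bounds pass to larger domains by restriction, but the upper bounds would need boundary conditions on $F$. The networks of Theorem 5.1 use divided differences, and we give no bound on their weights. Finally, Corollary 6.1 determines the ReLU exponent only when its two bounds coincide, as they do in Example 2.3.

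## References

[1] A.R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory **39** (1993), 930–945.

[2] A. Daniely, *Depth separation for neural networks*, Conference on Learning Theory, 2017.

[3] R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, Conference on Learning Theory, 2016.

[4] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[5] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[6] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

[7] J.M. Klusowski and A.R. Barron, *Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls*, IEEE Trans. Inform. Theory **64** (2018), 7649–7656.

[8] V. Koltchinskii, *Asymptotically efficient estimation of smooth functionals of covariance operators*, J. Eur. Math. Soc. **23** (2021), 765–843.

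[9] V.N. Konovalov, D. Leviatan, and V.E. Maiorov, *Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions*, J. Approx. Theory **152** (2008), 20–51.

[10] Y. Liao and P. Ming, *Spectral Barron space for deep neural network approximation*, arXiv:2309.00788.

[11] Y. Liao, P. Ming, and H. Yu, *Sharp uniform approximation for spectral Barron functions by deep neural networks*, arXiv:2507.06789.

[12] Y. Meng and P. Ming, *A new function space from Barron class and application to neural network approximation*, Commun. Comput. Phys. (2022), doi:10.4208/cicp.OA-2022-0151.

[13] H.N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. **8** (1996), 164–177.

[14] K.I. Oskolkov, *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas*, Proc. Steklov Inst. Math. **219** (1997), 265–280.

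[15] A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer. **8** (1999), 143–195.

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[17] I. Safran, R. Eldan, and O. Shamir, *Depth separations in neural networks: What is actually being separated?*, Conference on Learning Theory, 2019, arXiv:1904.06984.

[18] I.J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. of Math. **39** (1938), 811–841.

[19] W.R. Schucany, H.L. Gray, and D.B. Owen, *On bias reduction in estimation*, J. Amer. Statist. Assoc. **66** (1971), 524–533.

[20] J.W. Siegel and J. Xu, *High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions*, Appl. Comput. Harmon. Anal. **58** (2022), 1–26.

[21] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna, *Depth separation beyond radial functions*, arXiv:2102.01621.

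[22] L.R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory **20** (1974), 397–399.

[23] S. Wojtowytsch, *Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality*, arXiv:2209.01173.

[24] V.P. Zaharjuta, *Extremal plurisubharmonic functions, Hilbert scales, and the isomorphism of spaces of analytic functions of several variables I, II*, Teor. Funktsii Funktsional. Anal. i Prilozhen. **19** (1974), 133–157; **21** (1974), 65–83.
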